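# Exact Global Optima of Non-convex Sparse Restoration at Small Tolerance, up to the Sharp Restricted Isometry Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse signals are often restored by minimizing a concave regularizer under a non-linear data constraint. Pinilla and Thiyagalingam bounded the error of a minimizer of such a program when $\delta_{2k}<4/\sqrt{41}$. We prove exact global optimality guarantees when $\delta_{2k}<1/\sqrt2$, and more generally when $\delta_{tk}<\sqrt{1-1/t}$. We assume a $k$-sparse signal and a regularizer whose slope is finite, positive and log-Lipschitz on the range of the signal. The tolerance must be small relative to the curvature of the regularizer and the loss, and must exceed the noise level by an explicit factor. Then the global minimizer is unique, has fewer than $tk$ non-zero entries, and is the only critical point in a sublevel set containing the signal. A reweighting iteration converges to it linearly. The isometry threshold is sharp for $t\ge4/3$. For bounded signals and regularizers $r$ with $wr'(w)$ non-decreasing, we also find the sharp threshold of order $tk+1$, $t\ge 4/3$, below which every critical point is accurate.

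## 1 Introduction

Many restoration tasks ask for a signal $x\in\mathbb R^n$ given measurements $y=Ax+\eta\in\mathbb R^m$. A common estimate is a solution of

$$\text{minimize } g(z)\quad\text{subject to}\quad f(Az-y)\le\epsilon, \tag{1}$$

where the regularizer $g$ promotes sparsity, the fidelity term $f$ models the noise, and $\epsilon>0$ is a tolerance. Non-convex choices of $g$ and $f$ often improve the reconstruction, but it is then unclear whether a computed point solves (1).

Pinilla & Thiyagalingam (2024) approached this question through invexity. Their recovery result (Theorem 7) assumes the restricted isometry property (RIP) with $\delta_{2k}<4/\sqrt{41}\approx0.625$. It bounds the $\ell_1$ error of a minimizer, with factors that depend on $x$ and $\eta$. Such a bound does not decide whether the minimizer is unique or whether other critical points surround it. Invexity or quasi-invexity of $f$ and $g$ separately does not decide this either, since non-global local minimizers can occur for arbitrarily small RIP constants (Theorem 3).

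We make three contributions.

- For sparse signals, small tolerance and $\delta_{tk}<\sqrt{1-1/t}$, we show that (1) has a unique global minimizer, which a sequence of convex programs approaches linearly. The permitted noise level is explicit (Theorem 1).
- For a narrower class of regularizers and bounded, nearly sparse signals, we bound the error of *every* critical point below an explicit RIP threshold (Theorem 2). When both theorems apply and the tolerance is small, (1) has exactly one critical point (Corollary 1).
- We show in what sense these thresholds are sharp (Theorem 3).

Our regularizers have finite slope at zero. This excludes $\log(1+|w|^p)$, one of the three regularizers treated by Pinilla & Thiyagalingam.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_w=\sum_iw_i|u_i|$. The constant $\delta_s(A)$ is the least $\delta$ such that $(1-\delta)\|u\|^2\le\|Au\|^2\le(1+\delta)\|u\|^2$ for all $s$-sparse $u$. Throughout, $t>1$ and $s=tk\le n$ is an integer.

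### 2.1 Regularizers and fidelity terms

**Definition 1 (Regularizer).** We take $g(z)=\sum_ir(|z_i|)$, where $r:[0,\infty)\to[0,\infty)$ is concave and non-decreasing, $r(0)=0$, and $r(w)/w\to1$ as $w\downarrow0$. For $\rho,R>0$, we call $r$ *$(\rho,R)$-regular* if, on $[0,R+1/\rho]$, it is differentiable, $r'>0$, and $\log r'$ is $\rho$-Lipschitz.

The following examples are understood up to additive and multiplicative constants. The function $\log(1+(w+a)^p)$, with $a>0$ and $0<p<1$, is $(1/a,R)$-regular for every $R$. If it is capped at a point $w_0>R$, one can take $\rho=\max\{1/a,2/(w_0-R)\}$. The MCP, SCAD and capped-$\ell_1$ penalties saturating at $w_0>R$ are regular with $\rho=2/(w_0-R)$.

**Definition 2 (Fidelity term).** We take $f(e)=\sum_j\phi(e_j)$, where $\phi$ is even and $C^2$, $\phi(0)=0$, $\phi''(0)=1$, and $\phi'(w)/w$ is positive and non-increasing on $(0,\infty)$.

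After scaling, this covers the quadratic loss and all five losses of Pinilla & Thiyagalingam (2024), with shape parameter below $2$ in the loss of Barron (2019). Two numbers measure how far $f$ is from quadratic at level $\epsilon$:

$$q=\inf_{0<\phi(w)\le\epsilon}\frac{w\phi'(w)}{\phi(w)},\qquad 
\beta_s=\sup_{f(e)\le2\epsilon}\ \sup_{\|u\|=1,\ \|u\|_0\le s}\ \sum_j|1-\phi''(e_j)|\,(Au)_j^2 .$$

The quadratic loss has $q=2$ and $\beta_s=0$. For every loss, $q\to2$ and $\beta_s\to0$ as $\epsilon\to0$. A small $\beta_s$ does not force $\{f\le\epsilon\}$ to be convex (Appendix A.3).

A *weight vector at $z$* has $w_i=1$ if $z_i=0$, and otherwise $w_i$ between the one-sided derivatives of $r$ at $|z_i|$. Concavity gives $w\in[0,1]^n$ and

$$g(u)-g(z)\le\|u\|_w-\|z\|_w\quad\text{for all }u. \tag{2}$$

**Definition 3 (Critical point).** A feasible $z$, with $e=Az-y$, is *critical* if, for some weight vector $w$ at $z$ and some $\mu\ge0$,

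$$0\in\partial\|\cdot\|_w(z)+\mu A^T\nabla f(e),\qquad \mu\,(f(e)-\epsilon)=0 .$$

For feasible $z$, let $W=\operatorname{diag}(\phi'(e_j)/e_j)$, with entry $1$ where $e_j=0$. We use the convex program

$$P(z):\quad\text{minimize }\|u\|_w\quad\text{subject to}\quad Q_z(u)\le\epsilon,$$

$$Q_z(u)=f(e)+\tfrac12\|W^{1/2}(Au-y)\|^2-\tfrac12\|W^{1/2}e\|^2 .$$

Iterating $P$ is the double reweighting scheme of Sun & Pong (2022), with exact subproblem solutions. For quadratic $f$ it is the reweighted $\ell_1$ method of Candès et al. (2008).

### 2.2 Related work

**Global minimizers.** Cai & Zhang (2014) proved that $\delta_{tk}<\sqrt{1-1/t}$ suffices for $\ell_1$ recovery and is sharp for $t\ge4/3$. The comparison principle of Gribonval & Nielsen (2007) transfers such guarantees to concave regularizers. Accuracy of global minimizers at this threshold, with quadratic fidelity, is therefore essentially known. R. Y. Zhang (2026) recently obtained the same threshold for the accuracy of global minimizers of the sparsity- and rank-restricted LASSO. Our contribution is to reach it for uniqueness, isolation and computation of the minimizer of (1).

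**Local minimizers.** Chen & Gu (2014) exclude local minimizers of weakly convex penalties from an annulus around $x$, and prove convergence to a neighbourhood of $x$. For penalized estimators, C.-H. Zhang (2010), Zhang & Zhang (2012) and Loh & Wainwright (2017) prove uniqueness results under sparse eigenvalue or restricted convexity conditions. To our knowledge, those conditions do not reach the sharp RIP threshold, and the results do not treat non-convex constraints. Sun & Pong (2022) allow such constraints and obtain stationary points.

**Sparse solutions of convex programs.** Foucart et al. (2020) bound the support of LASSO solutions. McRae (2024) proves uniqueness and low rank for the matrix LASSO when the RIP constant and the relative noise sum to at most $1/16$, and deduces guarantees for non-convex algorithms. We also proceed from sparsity of a convex solution to a non-convex guarantee, using a support bound that is sharp.

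## 3 Global Optima Guarantees

For $\delta,\nu\in[0,1)$ define

$$\chi(\delta,\nu)=\frac{\delta+\nu}{1+\delta\nu},\qquad \Delta(t)=\sqrt{1-1/t}.$$

### 3.1 Uniqueness and computation of the global minimizer

**Theorem 1.** Assume $\chi(\delta,\nu)<\Delta(t)$. There are $c,C>0$, depending only on $(t,\delta,\nu)$, with the following property. Let $x$ be supported in a set $S$ of size $k$, with $\|x\|_\infty\le R$, and let $r$ be $(\rho,R)$-regular. Suppose

$$\delta_s(A)\le\delta,\qquad\|\eta\|^2\le\nu^2q\epsilon,\qquad\rho\sqrt\epsilon\le c,\qquad\beta_s\le c .$$

Let $\mathcal L$ be the set of feasible $z$ with $g(z)\le g(x)+ck/\rho$. Then:

1. Program (1) has a unique global minimizer $z^*$. It satisfies
$$|S\cup\operatorname{supp}z^*|<s,\qquad\|z^*-x\|\le C\sqrt\epsilon,\qquad\|z^*-x\|_1\le C\sqrt{k\epsilon}.$$
2. The point $z^*$ is the only critical point in $\mathcal L$.
3. Let $z^{(0)}$ lie in $\mathcal L$, or minimize $\|u\|_1$ subject to $\|Au-y\|^2\le2\epsilon$. Let $z^{(j+1)}$ solve $P(z^{(j)})$. The iterates exist, are feasible, and satisfy $\|z^{(j)}-z^*\|\le C2^{-j}\sqrt\epsilon$ for $j\ge1$.

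The proof is in Appendix A. Every $\delta<\Delta(t)$ is allowed if $\nu$ is small, and every $\nu<1$ is allowed if $t$ is large. For example, $t=2$ permits $(\delta,\nu)=(4/\sqrt{41},0.14)$ and $(1/3,0.48)$. For quadratic $f$, the noise condition reads $f(\eta)\le\nu^2\epsilon$.

The theorem needs no lower bound on the non-zero entries of $x$ and no upper bound on $\rho R$. For a nearly sparse signal, it can be applied to $x_S$ with noise $\eta+Ax_{S^c}$.

### 3.2 Guarantees for all critical points

To remove the restriction to $\mathcal L$, assume that $r$ is $C^1$ and that

$$\psi(w)=wr'(w)\ \text{ is non-decreasing.} \tag{3}$$

This implies $r'>0$, and it holds for $\log(1+(w+a)^p)$. For $t\ge4/3$ define

$$\theta=\inf_{0<a\le b\le R}\frac{b^2+(t-1)a^2}{b^2+ab/r'(a)},\qquad\Delta(t,r,R)=\frac{\theta}{2-\theta}. \tag{4}$$

Replacing $r'(a)$ by $\kappa=r'(R)$ or by $1$, and minimizing over $a/b$, gives

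$$\frac{\kappa\sqrt{t-1}}{\sqrt{1+\kappa^2(t-1)}}\le\Delta(t,r,R)\le\Delta(t).$$

**Theorem 2.** Assume (3), $t\ge4/3$ and $\delta<\Delta(t,r,R)$. There are $c',C'>0$, depending only on $(t,\delta,r,R)$, with the following property. Let $s<n$, and let $\sigma$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. Suppose

$$\delta_{s+1}(A)+\beta_{s+1}\le\delta,\qquad\|x\|_\infty\le R,\qquad\|\eta\|^2\le q\epsilon,\qquad\sigma\le c'k .$$

Then every critical point and every local minimizer $z$ of (1) satisfies

$$\|z-x\|\le C'\big(\sigma/\sqrt k+\sqrt\epsilon\big),\qquad\|z-x\|_1\le C'\big(\sigma+\sqrt{k\epsilon}\big).$$

**Corollary 1.** If the hypotheses of Theorems 1 and 2 both hold and $\rho\sqrt\epsilon\le c/C'$, then (1) has exactly one critical point, its global minimizer.

The proofs are in Appendix B. Global optimality of all critical points is the property that Martin (1985) characterized by invexity of a constrained program. Here it holds with noise, although both the objective and the constraint may be non-convex.

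### 3.3 Sharpness

**Theorem 3.** Let $t$ be rational, $\delta,\nu\in[0,1)$, $R>0$, and $f=\frac12\|\cdot\|^2$. Each item asserts the existence of $k$, a matrix with $\delta_s(A)\le\delta$, and a $k$-sparse $x$ with $\|x\|_\infty\le R$. In items 2–4, also $\delta_{s+1}(A)\le\delta$ and $\eta=0$.

1. If $\chi(\delta,\nu)>\Delta(t)$ and $g=\|\cdot\|_1$, there are instances with arbitrarily small $\epsilon$ and $f(\eta)=\nu^2\epsilon$ in which a minimizer has $s$ non-zero entries.
2. If $t\ge4/3$ and $\delta>\Delta(t)$, then for every regularizer there is an instance whose global minimizers stay bounded away from $x$ as $\epsilon\to0$.
3. If (3) holds, $t\ge4/3$ and $\delta>\Delta(t,r,R)$, there is an instance with local minimizers that stay bounded away from $x$ as $\epsilon\to0$. If also $\delta<\Delta(t)$, they are not global.
4. If $r$ is eventually constant, or if $r(w)=\log(1+w^p)$ with $0<p<1$, then for every $\delta>0$ there is an instance with non-global local minimizers for all small $\epsilon$.

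The proof is in Appendix C. Item 1 shows that the trade-off between $\delta$ and $\nu$ is sharp for the support bound in Theorem 1. Items 2 and 3 show that neither RIP threshold can be raised uniformly in $k$. Item 4 shows that the restriction to a sublevel set cannot be dropped from Theorem 1.

## 4 Conclusion

For sparse signals, regular penalties, small tolerance and proportionally small noise, the global minimizer of (1) is unique and computable up to the RIP threshold at which recovery itself fails ($t\ge4/3$). We have not optimized $c$, and we do not claim that the trade-off between $\delta$ and $\nu$ is sharp for uniqueness alone. The noise is measured in the Euclidean norm, so arbitrarily large outliers are not covered.

## References

- J. T. Barron. A general and adaptive robust loss function. CVPR, 2019.
- T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory, 2014.
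- E. Candès, M. Wakin and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. J. Fourier Anal. Appl., 2008.
- L. Chen and Y. Gu. The convergence guarantees of a non-convex approach for sparse recovery. IEEE Trans. Signal Process., 2014.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- M. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory, 2009.
- D. Drusvyatskiy and A. S. Lewis. Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim., 2013.
- S. Foucart, E. Tadmor and M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, 2020.
- R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Appl. Comput. Harmon. Anal., 2007.
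- P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. Ann. Statist., 2017.
- D. H. Martin. The essence of invexity. J. Optim. Theory Appl., 1985.
- A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828, 2024.
- S. Pinilla and J. Thiyagalingam. Global optimality for non-linear constrained restoration problems via invexity. ICLR, 2024.
- S. Sun and T. K. Pong. Doubly iteratively reweighted algorithm for constrained compressed sensing models. arXiv:2206.08205, 2022.
- C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. Ann. Statist., 2010.
- C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist. Sci., 2012.
- R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

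## A Proof of Theorem 1

We show that the solutions of $P(z)$ are sparse and satisfy a quadratic growth inequality. This makes reweighting a contraction towards the global minimizer. For a set $T$, write $\Sigma_T=\{u:|T\cup\operatorname{supp}u|<s\}$.

### A.1 Auxiliary lemmas

For feasible $z$, put

$$M=W^{1/2}A,\qquad\xi=W^{1/2}\eta,\qquad E^2=2(\epsilon-f(e))+\|W^{1/2}e\|^2>0 .$$

Then

$$Q_z(u)-\epsilon=\tfrac12\big(\|M(u-x)-\xi\|^2-E^2\big). \tag{5}$$

**Lemma 1.** Let $z$ be feasible.

(a) We have $f(Au-y)\le Q_z(u)$ for all $u$, with equality at $z$.

(b) We have $q\epsilon\le E^2\le2\epsilon$, $\|\xi\|\le\|\eta\|$, and $\delta_s(M)\le\delta_s(A)+\beta_s$.

(c) If $u$ is feasible for (1) and $u-z$ is $2s$-sparse, then $Q_z(u)\le\epsilon+\beta_s\|u-z\|^2$.

(d) If $z$ is critical or a local minimizer, it solves $P(z)$ for some weight vector. If $\|\xi\|<E$, a local minimizer is critical.

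*Proof.* The function $v\mapsto\phi(\sqrt v)$ is concave, and its tangent inequality is (a). Concavity also gives $0<W_{jj}\le1$ and $w\phi'(w)\le2\phi(w)\le w^2$.

Hence $q\le 2$ and $qf(e)\le\|W^{1/2}e\|^2\le2f(e)$, which bounds $E$. Since $1-W_{jj}=\int_0^1(1-\phi''(\tau e_j))\,d\tau$ and $f(\tau e)\le\epsilon$, every $s$-sparse $u$ satisfies $0\le\|Au\|^2-\|Mu\|^2\le\beta_s\|u\|^2$. This proves (b).

For (c), let $d=u-z$. On the segment from $e$ to $e+Ad$ we have $f\le f(e)+f(e+Ad)\le2\epsilon$. Splitting $d$ into two disjoint $s$-sparse vectors gives $\sum_j|1-\phi''|(Ad)_j^2\le2\beta_s\|d\|^2$ along this segment. By Taylor's formula,

$$\epsilon\ge f(e+Ad)\ge f(e)+\langle\nabla f(e),Ad\rangle+\tfrac12\|Ad\|^2-\beta_s\|d\|^2\ge Q_z(u)-\beta_s\|d\|^2 .$$

For (d), Definition 3 is the KKT system of the convex program $P(z)$ at $z$, so a critical point solves $P(z)$. If some $u$ feasible for $P(z)$ has $\|u\|_w<\|z\|_w$, then by (a) and (2) every point of $(z,u]$ is feasible for (1) and has smaller $g$. Thus local minimizers solve $P(z)$. When $\|\xi\|<E$, the point $x$ is strictly feasible for $P(z)$, so a multiplier exists. ∎

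The next lemma is the source of the threshold. Its key estimate is a form of the Kantorovich–Wielandt bound on the angle through which a positive definite matrix can turn a vector.

**Lemma 2.** Let $\delta_s(M)\le\delta<1$, $\nu\in[0,1)$ and $\chi=\chi(\delta,\nu)$. Let $x$ be supported in $T$, with $|T|<s$, and let $\omega\in[0,\infty)^n$ satisfy

$$\|\omega_{B\setminus T}\|>\chi\|\omega_B\|\quad\text{whenever }B\supset T,\ |B|=s. \tag{6}$$

Define

$$J_b(u)=\tfrac12\|M(u-x)-\xi\|^2+\|u\|_\omega-\langle b,u\rangle .$$

Given $u\in\Sigma_T$, put $D=T\cup\operatorname{supp}u$, $v=\xi-M(u-x)$ and $p=M^Tv+b$. Assume:

(i) $p_i\in\omega_i\partial|u_i|$ for all $i\in D$, and for all $i$ if $|D|<s-1$;

(ii) $\|\xi\|+2\|b\|/\sqrt{1-\delta}\le\nu\|v\|$.

Then $u$ is the unique minimizer of $J_b$ on $\mathbb R^n$.

Note that $J_b$ attains its minimum on $\Sigma_T$, by the RIP, and that every such restricted minimizer satisfies (i).

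*Proof.* Let $D'=T\cup\{i:|p_i|\ge\omega_i\}$, which contains $D$. Suppose $|D'|\ge s$, and choose $D\subset B\subset D'$ with $|B|=s$. Let $h=(x-u)_B$.

Write $b_B=M_B^T\xi'$ with $\|\xi'\|\le\|b\|/\sqrt{1-\delta}$, and set $\tilde\xi=\xi+\xi'$ and $\tilde v=v+\xi'$. Then $p_B=M_B^T\tilde v$ and $M_Bh=\tilde v-\tilde\xi$. By (ii), $\|\tilde\xi\|\le\nu\|\tilde v\|$. A scaled reflection therefore gives a symmetric $K$ with $\|K\|\le\nu$ and $K\tilde v=\tilde\xi$. Hence

$$p_B=Hh,\qquad H=M_B^T(I-K)^{-1}M_B .$$

The spectrum of $H$ lies in $\big[\frac{1-\delta}{1+\nu},\frac{1+\delta}{1-\nu}\big]$, and the ratio of these endpoints is $\frac{1+\chi}{1-\chi}$. So $\|I-\alpha H^{-1}\|\le\chi$ for some $\alpha>0$. On $B\setminus T$ we have $p_ih_i=-p_iu_i\le0$, and therefore

$$\|p_{B\setminus T}\|\le\|p_B-\alpha h\|\le\chi\|p_B\| .$$

Equivalently, $(1-\chi^2)\|p_{B\setminus T}\|^2\le\chi^2\|p_T\|^2$. But $|p_i|\ge\omega_i$ on $B\setminus T$ and $|p_i|\le\omega_i$ on $T$, contradicting (6).

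Thus $|D'|<s$. If $|D|=s-1$, then $D'=D$, so in all cases $p_i\in\omega_i\partial|u_i|$ for every $i$. For any $u'$,

$$J_b(u')-J_b(u)=\tfrac12\|M(u'-u)\|^2+\sum_i\big(\omega_i|u_i'|-p_iu_i'\big)\ge\tfrac12\|M(u'-u)\|^2 . \tag{7}$$

If the left side vanishes, then $u'$ is supported in $D'$ and $M(u'-u)=0$. The RIP gives $u'=u$. ∎

A first consequence is a null space inequality of the type due to Cai & Zhang (2014).

**Lemma 3.** If $\delta_s(M)\le\delta<1$ and $|T|<s$, then for all $h$,

$$\|h_T\|\le\frac{\delta}{\sqrt{1-\delta^2}}\,\frac{\|h_{T^c}\|_1}{\sqrt{s-|T|}}+\frac{\|Mh\|}{\sqrt{1-\delta}} .$$

*Proof.* Assume $h_T\ne0$. Set $\omega_i=|h_i|/\|h_T\|$ on $T$ and $\omega_i=\tau$ elsewhere, where $\tau\sqrt{s-|T|}>\delta/\sqrt{1-\delta^2}$. Then (6) holds with $\nu=0$. Take $\xi=0$, $b=0$ and $x=Nh_T$ with $N>0$. By Lemma 2, a minimizer $u$ of $J_0$ on $\Sigma_T$ is a global minimizer. With $v=M(x-u)$ and $p=M^Tv$,

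$$\|v\|^2=\langle p,x-u\rangle\le\langle p_T,(x-u)_T\rangle\le\|x-u\|\le\|v\|/\sqrt{1-\delta}.$$

So $\|v\|\le(1-\delta)^{-1/2}$ and $\|x-u\|\le(1-\delta)^{-1}$. For large $N$, the signs of $u$ and $h$ agree on $\operatorname{supp}h_T$, and hence $p_T=h_T/\|h_T\|$. It follows that

$$\|h_T\|-\tau\|h_{T^c}\|_1\le\langle p,h\rangle\le\|Mh\|/\sqrt{1-\delta}.$$

Let $\tau$ decrease to its lower limit. ∎

**Lemma 4.** Assume $\chi(\delta,\nu)<\Delta(t)$. There are $c_0,c_1>0$, depending only on $(t,\delta,\nu)$, with the following property. Let $\delta_s(M)\le\delta$, $E>0$ and $\|\xi\|\le\nu E$. Let $x$ be supported in $S$, with $|S|=k$, and let $w\in[0,1]^n$ satisfy $\sum_{i\notin S}(1-w_i)\le c_0k$. Then

$$\text{minimize }\|u\|_w\quad\text{subject to}\quad\|M(u-x)-\xi\|\le E \tag{8}$$

has a solution, and all solutions lie in $\Sigma_S$.

If the optimal value is positive, the solution $z$ is unique. In that case there is $\mu>0$ such that $\omega_i=\min\{w_i/\mu,2E\}$ equals $w_i/\mu$ on $\operatorname{supp}z$, and for all $u$,

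$$\|u\|_\omega-\|z\|_\omega+\tfrac12\big(\|M(u-x)-\xi\|^2-E^2\big)\ge c_1\min\{\|u-z\|^2,\ E\|u-z\|\}. \tag{9}$$

*Proof.* Choose $\nu'\in(\nu,1)$ with $\chi'=\chi(\delta,\nu')<\Delta(t)$. Then choose $c_0>0$ with $t-1-c_0>\chi'\sqrt{t(t-1)}$.

*Sparsity.* Let $z$ minimize (8) within $\Sigma_S$. The feasible part of $\Sigma_S$ is compact and contains $x$, so $z$ exists. If $\|z\|_w=0$, then $z$ solves (8), and every solution is supported in $\{i:w_i=0\}$. At most $c_0k<s-k$ of these indices lie outside $S$, as required.

Suppose $\|z\|_w>0$, and put $v=\xi-M(z-x)$ and $p=M^Tv$. The point $z$ solves (8) on every coordinate set of size less than $s$ that contains $S\cup\operatorname{supp}z$. Since $x$ is strictly feasible, there is $\mu\ge0$ with $\mu p_i\in w_i\partial|z_i|$ on that set. Any index with $w_iz_i\ne0$ determines $\mu$ and shows that $\mu>0$. Thus $\mu$ does not depend on the set, and $\|v\|=E$.

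As $|p_i|\le\sqrt2E$, condition (i) of Lemma 2 holds for $\omega$, and $\omega_i=w_i/\mu$ on $\operatorname{supp}z$. In particular,

$$\|u\|_\omega-\|z\|_\omega\le\mu^{-1}\big(\|u\|_w-\|z\|_w\big)\quad\text{for all }u. \tag{10}$$

With $\lambda=\min\{1/\mu,2E\}$ we have $\lambda w_i\le\omega_i\le\lambda$. For $B\supset S$ of size $s$, Cauchy–Schwarz gives

$$\|\omega_{B\setminus S}\|\ge\lambda\frac{s-k-c_0k}{\sqrt{s-k}}>\chi'\lambda\sqrt s\ge\chi'\|\omega_B\| .$$

Lemma 2, with $\nu'$ in place of $\nu$, shows that $z$ is the unique minimizer of $J_0$. By (10) and $\|v\|=E$, it is the unique solution of (8).

*Growth.* We derive growth from stability under linear perturbations, a standard principle (Drusvyatskiy & Lewis, 2013). Fix a unit vector $a$. For $0\le\tau\le\tau_0$, let $u_\tau$ minimize $J_{\tau a}$ on $\Sigma_S$, and put $X=\|M(u_\tau-z)\|$. Both $u_\tau-x$ and $z-x$ are $s$-sparse, and $\|M(z-x)\|\le2E$. Hence (7) gives

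$$\tfrac12X^2\le J_0(u_\tau)-J_0(z)\le\tau\|u_\tau-z\|\le\tau_0\frac{X+4E}{\sqrt{1-\delta}} .$$

Thus $X/E\to0$ uniformly as $\tau_0/E\to0$. Fix $\tau_0/E>0$, depending only on $(t,\delta,\nu)$, so small that

$$\nu E+2\tau_0/\sqrt{1-\delta}\le\nu'(E-X).$$

The residual of $u_\tau$ has norm at least $E-X$. By Lemma 2, $u_\tau$ is the unique global minimizer of $J_{\tau a}$.

Consider a sign pattern on a set $D$ with $|D|<s$. The optimality equations on $D$ define a vector supported in $D$ that is affine in $\tau$, with derivative $(M_D^TM_D)^{-1}a_D$. This vector satisfies the weak sign conditions on $D$ and the optimality inequalities off $D$ on a closed, possibly empty, interval of $\tau$. There it equals $u_\tau$. Finitely many such intervals cover $[0,\tau_0]$, so $\|u_\tau-z\|\le\tau/(1-\delta)$.

Given $u\ne z$, take $a=(u-z)/\|u-z\|$. From $J_{\tau a}(u)\ge J_{\tau a}(u_\tau)$ and $J_0(u_\tau)\ge J_0(z)$,

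$$J_0(u)-J_0(z)\ge\tau\langle a,u-u_\tau\rangle\ge\tau\Big(\|u-z\|-\frac{\tau}{1-\delta}\Big).$$

The choice $\tau=\min\{\tau_0,(1-\delta)\|u-z\|/2\}$ gives (9). ∎

### A.2 Proof of the theorem

Fix $\delta'\in(\delta,1)$ with $\chi(\delta',\nu)<\Delta(t)$, and require $c\le\delta'-\delta$. By Lemma 1, at every feasible $z$,

$$\delta_s(M)\le\delta',\qquad\|\xi\|\le\|\eta\|\le\nu E,\qquad\|M(z-x)\|\le2E\le3\sqrt\epsilon .$$

We use Lemma 4 with $\delta'$. Below, $C$ may change from line to line. Neither $C$ nor the $c_i$ depend on $c$, which is chosen last.

**Step 1: $\mathcal L$ is close to $x$.** Let $z\in\mathcal L$ and $h=z-x$, and let $T$ index the $k$ entries of $h$ of largest magnitude. Subadditivity and monotonicity of $r$ give $g(h_{S^c})\le g(h_S)+ck/\rho$, and hence the same inequality with $T$ in place of $S$.

Let $a=\min_{i\in T}|h_i|$, and suppose $a>0$. On $[0,1/\rho]$ we have $r'(w)\ge e^{-\rho w}\ge1-\rho w$. So $r(a)\ge\frac12\min\{a,1/\rho\}$ and $a/r(a)\le2+2\rho a$. Since $r(w)/w$ is non-increasing,

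$$\|h_{T^c}\|_1\le\|h_T\|_1+\frac{ck}{\rho}\frac a{r(a)}\le(1+2c)\|h_T\|_1+\frac{2ck}\rho .$$

The final bound is trivial if $a=0$. Lemma 3 gives

$$\|h_T\|_1\le\vartheta\|h_{T^c}\|_1+C\sqrt{k\epsilon},\qquad\vartheta=\frac{\delta'}{\sqrt{(1-\delta'^2)(t-1)}}<1 .$$

For small $c$, these inequalities and $\rho\sqrt\epsilon\le c$ imply

$$\rho\|z-x\|_1\le Cck. \tag{11}$$

Thus $\mathcal L$ is compact. It contains $x$, because $f(\eta)\le\|\eta\|^2/2\le\epsilon$. So (1) has a global minimizer $z^*\in\mathcal L$.

**Step 2: reweighting produces sparse points.** Call $z$ *good* if it is feasible and lies in $\Sigma_S$. For good $z$, the RIP gives $\|z-x\|\le CE$. Hence $\|e\|\le\|A(z-x)\|+\|\eta\|\le CE$, and $\epsilon\le\frac12E^2+f(e)\le CE^2$. In summary,

$$\|z-x\|\le C\sqrt\epsilon,\qquad\sqrt\epsilon\le CE. \tag{12}$$

Good points therefore also satisfy (11). For small $c$, their entries have magnitude less than $R+1/\rho$, so their weights are $w_i=r'(|z_i|)>0$.

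Every weight vector satisfies $1-w_i\le\rho|z_i|$. If $z$ is good or lies in $\mathcal L$, then (11) gives $\sum_{i\notin S}(1-w_i)\le c_0k$ for small $c$. By (5) and Lemmas 1(a) and 4, $P(z)$ has solutions, and all of them are good. By Lemma 1(d), every global minimizer is critical, and every critical point in $\mathcal L$ is good.

**Step 3: contraction.** Let $z$ be good, with weights $w$, and let $z^+$ solve $P(z)$. Put $d=z-z^*$ and $d^+=z^+-z^*$. We claim that

$$\|d^+\|\le\tfrac12\|d\|. \tag{13}$$

If $z^+=0$, then $0$ is feasible, so $z^*=0$ and the claim holds. Assume $z^+\ne0$, so that $P(z)$ has positive value. By (12), there is $c_2>0$ with $c_1\min\{\|d^+\|^2,E\|d^+\|\}\ge c_2\|d^+\|^2$, whether $E$ is computed at $z$ or at $z^*$. We distinguish two cases.

*Case $\|z^*\|_w\le\|z^+\|_w$.* Apply (9) and (10) to $P(z)$ with $u=z^*$. By (5) and Lemma 1(c),

$$c_2\|d^+\|^2\le Q_z(z^*)-\epsilon\le\beta_s\|d\|^2 .$$

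This gives (13) for $c\le c_2/4$.

*Case $\|z^*\|_w>\|z^+\|_w$.* Then $z^*\ne0$, so $P(z^*)$ has positive value and solution $z^*$. Denote its weights and multiplier by $w^*,\omega^*,\mu^*$. Applying (9) with $u=z^+$, and then Lemma 1(c), gives

$$(c_2-\beta_s)\|d^+\|^2\le\sum_i\omega_i^*\big(|z_i^+|-|z_i^*|\big). \tag{14}$$

We have $\omega_i^*/w_i^*\le1/\mu^*$, with equality on $\operatorname{supp}z^*$. Hence

$$\sum_i\omega_i^*\frac{w_i}{w_i^*}\big(|z_i^+|-|z_i^*|\big)\le\frac{\|z^+\|_w-\|z^*\|_w}{\mu^*}<0 .$$

For small $c$ we have $\rho|d_i|\le1$, so regularity gives $|1-w_i/w_i^*|\le2\rho|d_i|$. Subtract the last sum from the right side of (14), and use $\omega_i^*\le3\sqrt\epsilon$. The result is

$$(c_2-\beta_s)\|d^+\|^2\le6\rho\sqrt\epsilon\,\|d\|\,\|d^+\| ,$$

which gives (13) for $c\le c_2/13$.

**Step 4: conclusion.** A critical point $z\in\mathcal L$ is good and solves $P(z)$. Taking $z^+=z$ in (13) gives $z=z^*$. This proves item 2 and uniqueness. The rest of item 1 follows from $z^*\in\Sigma_S$ and (12).

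The $\ell_1$ initializer lies in $\Sigma_S$, by Lemma 4 with $M=A$, $w=\mathbf 1$ and $E^2=2\epsilon$. It is feasible because $f\le\frac12\|\cdot\|^2$. For either initialization, Step 2 shows that all $z^{(j)}$ with $j\ge1$ are good. Item 3 follows from (12) and (13). ∎

### A.3 Remarks on the assumptions of Theorem 1

**The fidelity ball may be non-convex.** Let $\phi(w)=\varsigma^2\phi_0(w/\varsigma)$ with $\phi_0''$ bounded. If $f(e)\le2\epsilon$, at most $N=2\epsilon/(\varsigma^2\phi_0(\tau))$ entries of $e$ exceed $\tau\varsigma$ in magnitude. Hence

$$\beta_s\le(1+\delta_s(A))\max_{|w|\le\tau}|1-\phi_0''(w)|+\|1-\phi_0''\|_\infty\max_{|I|\le N,\,|B|=s}\|A_{I,B}\|^2 .$$

For independent $\mathcal N(0,1/m)$ entries, $\sqrt m\|A_{I,B}\|\le\sqrt{|I|}+\sqrt s+u$ with probability at least $1-e^{-u^2/2}$ (Davidson & Szarek, 2001). Fix $\tau$ small and take a union bound. Then $\beta_s\le c$ with high probability once $\epsilon/(m\varsigma^2)$ and $s\log(en/s)/m$ are small constants.

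For Barron's loss with shape $\alpha\in(0,1)$, we have $q\ge\alpha$, and $\phi_0$ is unbounded and strictly concave beyond some $w_0$. So $\{f\le\epsilon\}$ is non-convex whenever $\epsilon>2\varsigma^2\phi_0(w_0)$, which the range above permits for large $m$.

**A bound on $\rho\sqrt\epsilon$ is needed.** Take $A=I$, quadratic $f$, $r(w)=(1-e^{-\rho w})/\rho$, $y=x=(b,b,0,\dots,0)$ and $\epsilon=b^2/2$, with $\rho b\ge3$. The feasible point $(b,0,\dots,0)$ has $g<1/\rho$. A feasible point with $z_1=z_2$ has $z_1\ge(1-1/\sqrt2)b$, and so $g>1/\rho$. By symmetry, the minimizer is not unique.

## B Proof of Theorem 2

Let $h=z-x$, and let $S$ index the $k$ entries of $x$ of largest magnitude. By Lemma 1, $z$ solves $P(z)$ and $x$ is feasible for it, so $\|z\|_w\le\|x\|_w$. The same lemma, at order $s+1$, gives

$$\delta_{s+1}(M)\le\delta,\qquad Z:=\|Mh\|/\sqrt{1-\delta}\le C\sqrt\epsilon .$$

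The function $\psi$ is $1$-Lipschitz, since it is non-decreasing and $r'\le1$ is non-increasing. For $i\notin S$ we therefore have $w_i(|z_i|-|x_i|)\ge\psi(|h_i|)-2|x_i|$. For $i\in S$ we have $w_i(|x_i|-|z_i|)\le\min\{|h_i|,R\}$. Hence

$$\sum_{i\notin S}\psi(|h_i|)\le\sum_{i\in S}\min\{|h_i|,R\}+2\sigma . \tag{15}$$

**Choice of a level.** Let $a_1\ge a_2\ge\cdots$ be the magnitudes of the entries of $h$, and let $L_j=\sum_{i>j}a_i$. With $\theta\in(0,1)$ from (4), take the least $j\in\{0,\dots,s\}$ such that $2(s-j)a_{j+1}\le\theta L_j$. Put

$$\ell=s+1-j,\qquad a=\max\Big\{a_{j+1},\frac{\theta L_j}{2\ell}\Big\},\qquad H^2=\sum_{i\le j}a_i^2,\qquad X^2=\frac{\theta aL_j}2 .$$

If $j\ge1$, minimality gives $2\ell a_j>\theta L_j$, so $a\le a_j$. The definitions also give

$$(s-j)a^2\le X^2,\qquad L_j/\sqrt\ell\le2X/\theta . \tag{16}$$

Write $\Delta=\Delta(t,r,R)$, so that $\theta/(2\sqrt{1-\theta})=\Delta/\sqrt{1-\Delta^2}$. Lemma 3 at order $s+1$ yields

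$$\sqrt{1-\theta}\,H\le\gamma X+Z,\qquad\gamma=\frac{\delta\sqrt{1-\Delta^2}}{\Delta\sqrt{1-\delta^2}}<1 . \tag{17}$$

If $a=0$, then $h$ is $s$-sparse and $\|h\|\le Z$. For the Euclidean bound we may thus assume $a>0$.

**A scalar comparison.** Let $K=\theta a/r'(a)$ and

$$F(b)=\begin{cases}\theta ab,&0\le b\le a,\\ a^2-(1-\theta)b^2,&b\ge a.\end{cases}$$

We claim that for all $b\ge0$,

$$F(b)\le K\psi(b),\qquad F(b)+K\min\{b,R\}\le ta^2 . \tag{18}$$

The first inequality follows from $r'(b)\ge r'(a)$ when $b\le a$, and from $F(b)\le\theta a^2=K\psi(a)$ when $b\ge a$.

For the second, suppose first that $a\le R$. Its left side increases on $[0,a]$ and decreases on $[R,\infty)$, and on $[a,R]$ the inequality follows directly from (4). If $a>R$, the left side is at most

$$\theta a^2\big(1+R/\psi(a)\big)\le\theta a^2\big(1+1/r'(R)\big)\le ta^2 ,$$

by (3) and by (4) evaluated at $(R,R)$.

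**Error bounds.** Sum the first inequality of (18) off $S$ and the second on $S$, and use (15). This gives

$$ja^2-(1-\theta)H^2+2X^2=\sum_iF(a_i)\le sa^2+2K\sigma .$$

By (16) and (17), $X^2\le(\gamma X+Z)^2+2K\sigma$, and hence $X^2+H^2\le C(Z^2+K\sigma)$. Moreover,

$$\|h\|^2\le H^2+2X^2/\theta,\qquad sa^2\le H^2+X^2,\qquad K\le\frac{a+a^2/R}{r'(R)},$$

where the last bound uses (3) when $a>R$. Thus $Y^2=\|h\|^2+ka^2$ satisfies

$$Y^2\le C\big(Z^2+\sigma Y/\sqrt k+\sigma Y^2/k\big).$$

For small $c'$ the last term can be absorbed, and $\|h\|\le C(\sqrt\epsilon+\sigma/\sqrt k)$.

By (15), at most $(kR+2\sigma)/\psi(R)\le Ck$ entries of $h$ outside $S$ exceed $R$ in magnitude. These and the entries in $S$ contribute at most $C\sqrt k\|h\|$ to $\|h\|_1$. The others satisfy $\psi(|h_i|)\ge r'(R)|h_i|$, so by (15) they contribute at most $C(\sqrt k\|h\|+\sigma)$. ∎

*Proof of Corollary 1.* Here $\sigma=0$. Every critical point satisfies

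$$g(z)\le g(x)+\|z-x\|_1\le g(x)+C'\sqrt{k\epsilon}\le g(x)+ck/\rho .$$

It therefore lies in $\mathcal L$ and equals $z^*$. ∎

## C Proof of Theorem 3

**Item 1.** Take $n=s$, $x=R\mathbf 1_S$ and $\chi=\chi(\delta,\nu)$. The vector $h=\mathbf 1-(\chi/\Delta(t))\mathbf 1_{S^c}$ is negative off $S$, and $\|\mathbf 1-h\|=\chi\|\mathbf 1\|$. So $h=(I-\chi U)\mathbf 1$ for some reflection $U$. For $\lambda>0$ set

$$A=(I+\delta U)^{1/2},\qquad v=\lambda A^{-1}\mathbf 1,\qquad\eta=\nu Uv,\qquad\epsilon=\tfrac12\|v\|^2 .$$

Then $\delta_s(A)\le\delta$ and $f(\eta)=\nu^2\epsilon$. Since $U^2=I$,

$$z:=x-A^{-1}(v-\eta)=x-\lambda\frac{1+\delta\nu}{1-\delta^2}\,h .$$

For small $\lambda$, all $s$ entries of $z$ are positive. Also $y-Az=v$ and $A^Tv=\lambda\mathbf 1$, so $z$ satisfies the KKT conditions of this convex program.

**A common construction.** For items 2–4 we use matrices with a one-dimensional kernel, as in Davies & Gribonval (2009) and Cai & Zhang (2014). In $\mathbb R^{k+N}$ let

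$$x=(b\mathbf 1_k,0),\qquad z=(0,a\mathbf 1_N),\qquad h=z-x,\qquad A=\sqrt{1+\delta}\Big(I-\frac{hh^T}{\|h\|^2}\Big).$$

Then $Az=Ax$. By Cauchy–Schwarz, $\delta_{s+1}(A)\le\delta$ if no $s+1$ entries of $h$ carry more than a fraction $2\delta/(1+\delta)$ of $\|h\|^2$. If $a\le b$ and $N/k\to\Lambda$, this holds for large $k$ whenever

$$\frac{b^2+(t-1)a^2}{b^2+\Lambda a^2}<\frac{2\delta}{1+\delta}. \tag{19}$$

The solutions of $Au=Ax$ form the line $z+\tau h$. For $|\tau|<1$,

$$g(z+\tau h)=k\,r(|\tau|b)+N\,r((1+\tau)a). \tag{20}$$

Suppose $\tau=0$ is a strict local minimizer of (20). Minimize $g$ over the feasible points of (1) in a small fixed closed ball around $z$. By compactness, the minimizers tend to $z$ as $\epsilon\to0$. They are then interior to the ball, and so are local minimizers of (1). If $g(z)>g(x)$, they are not global.

**Item 2.** Take $a/b=1/\Delta(t)-1$, which is at most $1$ because $t\ge4/3$. At $\Lambda=b/a$, the left side of (19) equals $2\Delta(t)/(1+\Delta(t))$. So (19) holds for some $0<\Lambda<b/a$. Since $r(w)/w\to1$, we can scale $a$ and $b$ down until $b\le R$ and $\Lambda r(a)<r(b)$. With $N=\lfloor\Lambda k\rfloor$ we get $g(z)<g(x)$. For every $\epsilon$, any global minimizer $z^*$ then satisfies $\|z^*-x\|_1\ge g(x)-g(z)>0$.

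**Item 3.** By (4), there are $a\le b\le R$ satisfying (19) with $\Lambda=b/\psi(a)$. Take $N=\lceil\Lambda k\rceil-1$. The two directional derivatives of (20) at zero are $kb\pm N\psi(a)>0$, so zero is a strict local minimizer. If $\delta<\Delta(t)$, Lemma 3 applied to $h$ gives $kb<Na$. Hence $g(x)\le kb\,r(a)/a<g(z)$.

**Item 4.** Fix $k$ and $b=R$. If $r$ is eventually constant, take $a$ in the interior of the region where it is constant. If $r(w)=\log(1+w^p)$, take any $a>0$. In both cases the increase of the first term of (20) dominates the change of the second near zero, so zero is a strict local minimizer. For large $N$ we have both $\delta_{s+1}(A)\le\delta$ and $g(z)>g(x)$. ∎
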